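# Valid Gaussian Logic Models Are Limits of Sparse Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian logic fills in a covariance matrix by checking which logical features hold for each pair of variables, and the result need not be positive semidefinite. We characterize the first-order rules for which it is, on an arbitrary class of finite structures. They are exactly the uniform limits of models in which each variable is a linear combination of boundedly many independent Gaussians, attached to first-order definable entities. More precisely, fix a finite set $V$ of reals and $\varepsilon>0$. One list of formulas turns every positive semidefinite matrix $\Sigma$ with entries in $V$ into matrices $A,E$, with boundedly many non-zero entries per row, such that $\Sigma+EE^T=AA^T$ and the diagonal of $EE^T$ is at most $\varepsilon$. Neither the correction $E$ nor the finiteness of $V$ can be dropped. The sparsity bound depends only on $V$ and $\varepsilon$, but is not explicit. We also characterize the symmetric features that a valid rule can express. Finally, rules built from conjunctive queries without constants or equality are valid on all structures only if the covariance of two distinct variables ignores how they are connected.

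**Keywords:** Statistical Relational Learning, Gaussian Logic, Positive Semidefinite Kernels, Latent Factor Models

## 1 Introduction

Gaussian logic, introduced by Kuželka, Szabóová, Holec and Železný [12], attaches covariance parameters to logical formulas. This lets one model describe structures of different sizes, including structures never seen in training. Its authors point out that the matrix assembled for a new structure may fail to be positive definite, and they suggest replacing it by a nearest matrix that is. That leaves a basic question open: which Gaussian distributions can logical features specify at all?

We answer this question for arbitrary first-order features and an arbitrary class of finite structures. One way to guarantee a valid covariance is to define latent entities by formulas, give them independent Gaussian values, and let each observed variable depend linearly on a bounded number of them. Our main result, Theorem 2, says that this is essentially the only way. Every valid rule becomes exactly such a model after adding independent Gaussian noise of the same form, with arbitrarily small variance at each variable. We assume no symmetry, exchangeability, degree bound or tractability of the features. The latent entities are recovered from the covariance matrix itself, by formulas that depend only on its set of possible entries and on the accuracy.

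The closest earlier work lies outside machine learning. Chevalier and Hrushovski [6], extending Tsankov [14], decompose Hilbert spaces with finite-valued definable inner products into pieces whose generators are orthogonal unless they are algebraically dependent. They work in one complete theory at a time, and the generators of a piece need not be mutually orthogonal. We obtain independent factors, a uniform bound on their number per variable, and one construction for all structures. Beke, Goh, Hatami, Jaffe and Naylor [4] write Boolean matrices of bounded factorization norm as signed sums of boundedly many blow-ups of identity matrices. Their theorem implies our auxiliary Theorem 1 if definability is ignored, but a signed decomposition does not give a probabilistic model. Backhausz and Virág [3] characterize the spectral measures of factors of i.i.d. processes on vertex-transitive graphs. The structure theory of graphs with bounded smallest eigenvalue (see [5] and its references) treats the special matrices $\lambda I+\mathrm{Adj}$, by covering the graph with near-cliques up to a remainder of bounded degree. To our knowledge, Theorem 2 is new even without the requirement of definability.

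## 2 A Framework for Covariance Rules

Let $H$ be a relational structure, and let $X$ be a definable set of its elements that carry real variables. *Definable* always means first-order definable without parameters, by the same formulas in every structure, unless parameters are mentioned. Mean vectors play no role, so we take them to be zero.

**Definition 1 (Sort, sparse matrix).** A *sort* is a finite disjoint union of quotients $D/{\approx}$, where $D$ is a definable set of tuples and $\approx$ is a definable equivalence relation. A real function on a product of sorts is *definable* if it takes values in a fixed finite set and its level sets are definable. A definable matrix is *sparse* if, for some constant $s$, every row in every structure has at most $s$ non-zero entries.

Columns of a sparse matrix may be dense. We write $B_x$ for row $x$ of $B$. Being an equivalence relation, being well defined on classes, and having at most $s$ non-zero entries per row are first-order conditions. We therefore declare a matrix to be zero in any structure where one of these requirements fails.

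A sum with boundedly many non-zero terms can be evaluated by a formula. Hence sparse matrices are closed under linear combinations, products and horizontal concatenation $[B,C]$. For sparse $B$ and $C$, the matrix $BC^T$ is definable.

**Definition 2 (Rule, factor model).** A *covariance rule* is a definable function $\Sigma$ on $X\times X$. It is *valid* on $H$ if the matrix $\Sigma_H$ is symmetric and positive semidefinite. A *factor model* is a sparse matrix $A$ on $X\times S$, for a sort $S$. It describes the random vector $A\xi$, where the $\xi_a$, $a\in S$, are independent standard Gaussians. Its covariance $AA^T$ is a rule valid on every structure.

The construction in [12, Section 4] gives a covariance rule. Whether a feature $\varphi$ can match $x$ and $y$ to its real variables $R_I$ and $R_J$ is a first-order condition on $(x,y)$. The entry at $(x,y)$ is an average over the applicable triples $(\varphi,I,J)$, so it has finitely many possible values. Here we count each triple once, and use zero if none applies.

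For an example, give every gene variance $1$. First suppose that a transcription factor and its target have covariance $c\ne0$, and that all other covariances vanish. For a regulator with $n$ targets the smallest eigenvalue is $1-|c|\sqrt n$, so the rule is invalid for large $n$. Suppose instead that two genes have covariance $c\in[0,1]$ when they have exactly the same regulators, and zero otherwise. This rule is always valid. It is the factor model $\theta_x=\sqrt c\,\xi_{[x]}+\sqrt{1-c}\,\xi_x$, where $[x]$ is the class of genes with the same regulators as $x$. These classes form a sort that is absent from the input.

We will study all rules at once. For a finite set $V\subset\mathbb R$, a *$V$-kernel* is a non-empty set $X$, possibly infinite, with a symmetric positive semidefinite function $\Sigma:X\times X\to V$. We regard it as a structure with one relation $\Sigma(x,y)=v$ for each $v\in V$. The $V$-kernels are the models of a first-order theory $\mathrm{Th}_V$, which says that these relations partition $X\times X$ and forbids each finite submatrix that is not symmetric positive semidefinite. In Sections 3 and 4, definability refers to this language.

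## 3 Exact Factorization

In this section we show that a valid rule has an exact sparse factorization when the two factors are allowed to differ.

**Theorem 1.** *For every finite $V\subset\mathbb R$ and every $g:V\to\mathbb R$, there are sparse matrices $B,C$ such that*
$$g(\Sigma(x,y))=(BC^T)(x,y)$$
*for all $x,y$ in every $V$-kernel. If $g$ is rational-valued, $B$ and $C$ have rational entries.*

We use standard model theory, for which see [9]. Let $\Omega$ be the compact space of complete 1-types consistent with $\mathrm{Th}_V$. Definable functions of one variable give continuous functions on $\Omega$. Call a $V$-kernel *big* if it is $\aleph_1$-saturated and strongly $\aleph_1$-homogeneous. Every type in $\Omega$ is realized in a big kernel.

In a big kernel, let $\Gamma$ be the automorphism group and $\Gamma_Z$ the pointwise stabilizer of a finite set $Z$. On every sort, the orbits of $\Gamma_Z$ are the sets of realizations of complete types over $Z$. A finite orbit is definable over $Z$. The elements with finite orbits form the algebraic closure $\mathrm{acl}(Z)$. The group also acts on functions, by $(\gamma f)(y)=f(\gamma^{-1}y)$.

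The next lemma decomposes a single row. Its proof is in the Appendix.

**Lemma 1.** *Let $x$ be an element of a big $V$-kernel and let $g:V\to\{0,1\}$. Then*
$$g(\Sigma(x,\cdot))=\sum_{O}w_O\sum_{f\in O}f,$$
*where the $w_O$ are rational and $O$ ranges over finitely many finite $\Gamma_x$-orbits of integer-valued functions on $X$. Each function $f$ that occurs satisfies:*

*(a) at every point $y$, only finitely many $\Gamma$-conjugates of $f$ are non-zero;*

*(b) $f=\chi(\cdot,\bar z)$ for some definable integer-valued function $\chi$ and some tuple $\bar z$.*

*Proof of Theorem 1.* By concatenation it suffices to treat $g:V\to\{0,1\}$. Fix $p\in\Omega$, realize it by $x$ in a big kernel, and apply Lemma 1.

Consider one orbit $O$, a function $f\in O$, and the $\chi$ given by (b). Let $S_O$ be the sort of tuples $\bar z$ modulo equality of the functions $\chi(\cdot,\bar z)$. We identify its elements with these functions, so $O\subseteq S_O$.

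The realizations of the type of $f$ are its conjugates. By (a), no $y$ admits infinitely many realizations $a$ of this type with $a(y)\ne0$. By saturation, there are a formula $\pi(a)$ in this type and an integer $D$ such that each $y$ admits at most $D$ elements $a$ with $\pi(a)$ and $a(y)\neq0$.

Since $O$ is a finite $\Gamma_x$-orbit, it is defined by a formula $\omega(x,a)$. We may assume that $\omega(x',a)$ has at most $|O|$ solutions for every $x'$. Put
$$B_O(x',a)=w_O\,\mathbf 1[\omega(x',a)],\qquad C_O(y,a)=a(y)\,\mathbf 1[\pi(a)].$$
Concatenating over the orbits gives sparse matrices $B^p,C^p$. By Lemma 1, $x$ satisfies the first-order formula
$$\Theta_p(x):\qquad \forall y\quad g(\Sigma(x,y))=\big(B^p(C^p)^T\big)(x,y).$$

The formulas $\Theta_p$ give an open cover of $\Omega$. Choose a finite subcover $\Theta_{p_1},\dots,\Theta_{p_m}$. In $B^{p_i}$, keep row $x$ only if $i$ is the least index for which $\Theta_{p_i}(x)$ holds, and replace the other rows by zero. Let $B$ be the concatenation of the resulting matrices, and let $C=[C^{p_1},\dots,C^{p_m}]$. □

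Take $g(v)=v$. Since $\Sigma$ is symmetric, $\Sigma=\frac12(BC^T+CB^T)$. Equivalently,
$$\Sigma=FJF^T,\qquad F=\tfrac12[B+C,\;B-C],\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.\tag{1}$$
The negative signs in $J$ prevent us from reading (1) as a factor model.

## 4 Positive Factorization

In this section we remove the signs.

**Theorem 2.** *For every finite $V\subset\mathbb R$ and every $\varepsilon>0$, there are sparse matrices $A,E$ such that in every $V$-kernel*
$$\Sigma+EE^T=AA^T\qquad\text{and}\qquad \|E_x\|^2\le\varepsilon\ \text{ for all }x.\tag{2}$$
*If $V$ and $\varepsilon$ are rational, formulas defining $A$ and $E$ can be computed from them.*

Let $F$ be the matrix in (1) and let $S$ be its column sort. Let $W\subseteq\ell^2(S)$ be the closed span of the rows of $F$, and let $\Pi$ be the orthogonal projection onto $W$. Positivity of $\Sigma$ says that $\Pi J\Pi\succeq0$. Thus $F(\Pi J\Pi)^{1/2}$ is a Gram factor of $\Sigma$, but in general it is neither sparse nor definable.

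The next lemma, also proved in the Appendix, approximates $\Pi$ in each big kernel separately. A convexity argument will make the resulting error small in all kernels at once. We approximate the square root by a polynomial, as in [3].

**Lemma 2.** *There are symmetric sparse matrices $P_{ikj}$ on $S\times S$, with $0\preceq P_{ikj}\preceq I$ in every $V$-kernel, such that in every big $V$-kernel*
$$\lim_{i\to\infty}\lim_{k\to\infty}\lim_{j\to\infty}P_{ikj}=\Pi$$
*in the strong operator topology. Their entries are rational if those of $F$ are.*

*Proof of Theorem 2.* Fix $\rho>0$ with $\|F_x\|\le\rho$ in all $V$-kernels. Choose a rational $t>0$ with $4t^2\rho^2\le\varepsilon$. Choose a rational polynomial $r$ such that $q(u)=u-r(u)^2$ satisfies $|q|\le t^2$ on $[0,1]$. For a self-adjoint contraction $P$ on $\ell^2(S)$, define
$$e_P(x)=\|F_x(I-P)\|^2+\|F_x\,q(PJP)\|^2 .$$
These quantities are uniformly bounded, and they depend continuously on $P$ in the strong operator topology. For $P$ in the family $\mathcal P=\{P_{ikj}\}$, the function $e_P$ is definable, so it lies in $C(\Omega)$.

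*Step 1: a uniformly small average.* We have $F_x\Pi=F_x$, and the spectrum of $\Pi J\Pi$ lies in $[0,1]$. Hence $e_\Pi(x)\le t^4\rho^2$. By Lemma 2, at every point of $\Omega$ the iterated limit of $e_{P_{ikj}}$ exists and is at most $t^4\rho^2$. Three applications of dominated convergence give
$$\inf_{P\in\mathcal P}\int e_P\,d\mu\le t^4\rho^2\tag{3}$$
for every Borel probability measure $\mu$ on $\Omega$.

We claim that the convex hull of $\{e_P:P\in\mathcal P\}$ meets the open convex set
$$\mathcal O=\{h\in C(\Omega):\max h<2t^4\rho^2\}.$$
Otherwise the Hahn–Banach theorem gives a non-zero functional separating the two sets. It is positive, because $\mathcal O$ is closed under subtracting non-negative functions. After normalization it is a probability measure $\mu$ with $\int e_P\,d\mu\ge2t^4\rho^2$ for all $P\in\mathcal P$. This contradicts (3).

Approximating the convex weights, we find $P_1,\dots,P_{m^2}\in\mathcal P$, with repetitions allowed, such that
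$$\frac1{m^2}\sum_{l}e_{P_l}(x)<2t^4\rho^2\tag{4}$$
for every element $x$ of every $V$-kernel, finite or infinite.

*Step 2: an exact identity.* Write $\mathrm{sym}(N)=\frac12(N+N^T)$ and $T_l=P_lJP_l$. Define the sparse matrices
$$G_l=F\,r(T_l),\qquad L_l=[F(I+P_l)J,\;F],\qquad Y_l=[F(I-P_l),\;F\,q(T_l)].$$
Since $P_lJ-JP_l$ is antisymmetric, $\mathrm{sym}\big((I+P_l)J(I-P_l)\big)=J-T_l$. Therefore
$$G_lG_l^T+\mathrm{sym}(L_lY_l^T)=F\big(r(T_l)^2+J-T_l+q(T_l)\big)F^T=FJF^T=\Sigma .$$
Let $G,L,Y$ be the concatenations of the $G_l,L_l,Y_l$, each divided by $m$. Then
$$\Sigma=GG^T+\mathrm{sym}(LY^T),\qquad \|L_x\|^2\le5\rho^2,\qquad \|Y_x\|^2<2t^4\rho^2,$$
where the last inequality is (4). Put
$$E=\tfrac12\big(tL-t^{-1}Y\big),\qquad A=\big[G,\;\tfrac12(tL+t^{-1}Y)\big].$$
Expanding gives $AA^T-EE^T=GG^T+\mathrm{sym}(LY^T)=\Sigma$. Moreover,
$$\|E_x\|\le\tfrac12(\sqrt5+\sqrt2)\,t\rho<2t\rho\le\sqrt\varepsilon .$$

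*Step 3: computability.* For rational $V$, all entries of $A$ and $E$ are rational, and $\mathrm{Th}_V$ has a decidable set of axioms. For a candidate pair $A,E$ with rational entries and a given sparsity bound, (2) is a first-order sentence. By the completeness theorem, this sentence is provable from $\mathrm{Th}_V$ for a correct candidate. A search through candidates and proofs therefore terminates. □

## 5 A Characterization of Valid Models

We now return to an arbitrary relational language. Given a rule $\Sigma$ with value set $V$, substitute its defining formulas for the relations $\Sigma(x,y)=v$ and restrict the quantifiers to $X$. The matrices of Theorems 1 and 2 then become sparse matrices definable in the original language.

**Corollary 1.** *For a covariance rule $\Sigma$ and any class $\mathcal C$ of finite structures, the following are equivalent.*

1. *$\Sigma$ is valid on every structure in $\mathcal C$.*
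2. *For every $\varepsilon>0$, there are factor models $A,E$ satisfying (2) throughout $\mathcal C$.*
3. *For every $\varepsilon>0$, there is a factor model $A$ such that $|\Sigma(x,y)-(AA^T)(x,y)|\le\varepsilon$ for all $x,y$, throughout $\mathcal C$.*

*Proof.* Theorem 2 gives $1\Rightarrow2$. The Cauchy–Schwarz inequality bounds every entry of $EE^T$ by $\varepsilon$, which gives $2\Rightarrow3$. The positive semidefinite cone is closed, which gives $3\Rightarrow1$. □

In probabilistic terms, let $\theta\sim N(0,\Sigma_H)$ and let $\xi'$ be independent standard Gaussian noise. Then $\theta+E\xi'$ has exactly the distribution of $A\xi$. The two models can thus be coupled with mean squared difference at most $\varepsilon$ at every variable, whatever the size of $H$.

The model $A$ does not depend on $\mathcal C$. So Theorem 2 also repairs a defective rule once and for all: $AA^T$ is valid on every structure, and it is entrywise within $\varepsilon$ of $\Sigma$ wherever $\Sigma$ is valid.

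Validity has computational consequences as well. Fix the rule and $\varepsilon$, and let $H$ be a finite structure with $n$ variables on which the rule is valid. Evaluating the fixed formulas takes time polynomial in $|H|$. After that, Theorem 1 stores $\Sigma_H$ exactly with $O(n)$ non-zero coefficients and multiplies it by a vector in $O(n)$ arithmetic operations. Theorem 2 produces each approximate sample with $O(n)$ operations and Gaussian draws.

Next we determine which features are usable. Call a symmetric formula $\varphi(x,y)$ *admissible* on $\mathcal C$ if some rule valid on $\mathcal C$ takes, throughout $\mathcal C$, one set of values on pairs satisfying $\varphi$ and a disjoint set of values on the other pairs.

**Corollary 2.** *A symmetric formula $\varphi$ is admissible on $\mathcal C$ if and only if $\mathbf 1_\varphi=BC^T$ throughout $\mathcal C$ for some sparse matrices $B,C$.*

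*Proof.* If $\varphi$ is admissible, then $\mathbf 1_\varphi=g(\Sigma)$ for some $g$, and Theorem 1 applies. Conversely, the valid rule
$$(B+tC)(B+tC)^T=BB^T+2t\,\mathbf 1_\varphi+t^2CC^T$$
has entries that range over finitely many polynomials in $t$. Choose $t$ so that distinct polynomials have distinct values. Each entry then determines its linear coefficient, and hence the truth value of $\varphi$. □

The following proposition shows that $E$ and the finiteness of $V$ are both needed, even if definability is given up. Its proof is in the Appendix.

**Proposition 1.** *Fix an integer $s$ and a finite set $U\subset\mathbb R$. Consider matrices $A$ with entries in $U$ and at most $s$ non-zero entries per row.*

*(a) Some finite $\{0,1,5\}$-kernel is not equal to $AA^T$ for any such $A$.*

*(b) For large $d$, the positive semidefinite kernel $2^{-\mathrm{dist}(x,y)}$ on the Hamming cube $\{0,1\}^d$ is at entrywise distance at least $1/8$ from every such $AA^T$.*

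## 6 Conjunctive Features

The learning algorithms of [12] use tree-like conjunctions. In this section we show that conjunctions alone cannot express relational correlations that remain valid on all structures.

Assume that every element carries a real variable. Let $\psi_1(x,y),\dots,\psi_k(x,y)$ be existentially quantified conjunctions of relational atoms, without constants or equality. Write $\tau_H(a,b)$ for the set of queries true of $(a,b)$ in $H$. A *conjunctive rule* has the form
$$\Sigma_H(a,b)=g(\tau_H(a,b))\quad(a\ne b),\qquad \Sigma_H(a,a)=g_0(\tau_H(a,a)),$$
for arbitrary real functions $g,g_0$. This covers the tree-like features of [12] once each object is identified with its real variable and label constants are absorbed into predicate names.

Let $H\sqcup H$ consist of two disjoint copies of $H$, and put
$$\Sigma^\circ_H(a,b)=\Sigma_{H\sqcup H}(a^1,b^2).$$
This is the covariance that the rule would assign if $a$ and $b$ were not connected at all.

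**Theorem 3.** *A conjunctive rule is valid on all finite structures if and only if, for every finite $H$, the matrix $\Sigma_H^\circ$ is positive semidefinite and $\Sigma_H-\Sigma^\circ_H$ is diagonal with non-negative entries.*

The last step of the proof parallels an observation of Anderes, Møller and Rasmussen [1] on covariance functions of bounded support on trees.

*Proof.* Sufficiency is immediate. Suppose that the rule is valid on all finite structures. It is then valid on infinite ones too, because any finite set of elements lies in a finite substructure containing witnesses for all queries true of its pairs.

Conjunctive queries are preserved by homomorphisms. So on a disjoint union of $n\geq2$ copies of a structure $N$, the covariance has diagonal blocks $\Sigma_N$ and off-diagonal blocks $\Sigma_N^\circ$. Testing it on vectors $(c,\dots,c)$ and letting $n\to\infty$ shows that $\Sigma^\circ_N\succeq0$. Testing it on $(c,-c)$ shows that $\Delta_N=\Sigma_N-\Sigma_N^\circ\succeq0$. It remains to prove that $\Delta_H(a,b)=0$ for $a\ne b$.

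Take the tree in which every vertex has countably infinite degree, and colour it properly black and white. Replace each edge by a fresh copy of $H$, identifying $a$ with the black end and $b$ with the white end. Call the result $N$. Each copy maps into $N$, and $N$ folds homomorphically onto $H$. Hence $\Delta_N(u,w)=\Delta_H(a,b)$ for every edge with black end $u$ and white end $w$.

Now let $u,w$ be tree vertices whose distance exceeds the number of atoms in each query. A query true of $(u,w)$ must have $x$ and $y$ in different connected components, since each atom is mapped into a single copy of $H$. Moving the component of $y$ to a second copy of $N$ shows that the query also holds of $(u^1,w^2)$ in $N\sqcup N$. The converse follows by folding. Thus $\Delta_N(u,w)=0$.

Suppose that $\Delta_H(a,b)\neq0$. There is then a largest distance $\ell\ge1$ at which some tree vertices $u,w$ have $\Delta_N(u,w)=\delta\ne0$. Colour-preserving automorphisms of the tree extend to $N$. So there are vertices $w_1,w_2,\dots$ in different branches at $u$, each at distance $\ell$ from $u$, with $\Delta_N(u,w_i)=\delta$. Their mutual distances are $2\ell$, so $\Delta_N(w_i,w_j)=0$ for $i\ne j$. The Cauchy–Schwarz inequality gives
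$$(n\delta)^2\le\Delta_N(u,u)\sum_{i=1}^n\Delta_N(w_i,w_i)=O(n),$$
which is false for large $n$. □

Relational correlations therefore require a restricted class of structures, such as the chains used for proteins in [12], or richer features, such as "having the same regulators".

## 7 Conclusions and Future Work

We have shown that the valid first-order covariance rules on any class of finite structures are exactly the uniform limits of sparse factor models over definable entities. A learner can therefore search over loadings instead of covariance entries. Every model it considers will be valid, and every valid Gaussian logic model can be approximated in this way.

Our proofs use compactness and give no explicit bound on the sparsity or on the size of the formulas. Useful bounds in terms of $V$ and $\varepsilon$, and an efficient method for learning the latent sorts, remain open.

## Appendix

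### Proof of Lemma 1

The use of weak limits in a discrete group of integer-valued functions comes from the proof of Cohen's idempotent theorem by Itô and Amemiya [11]; see also Host [10].

Let $\kappa(y,z)=\sum_{k=0}^{|V|-1}\Sigma(y,z)^k$, with $0^0=1$. Each summand is positive semidefinite by the Schur product theorem. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. The group $\Gamma$ acts on it by isometries. Since $\kappa$ is bounded, there is $\beta>0$ such that
$$|f(y)|\le\beta\|f\|\qquad(f\in\mathcal H,\ y\in X).$$

We use Aronszajn's inclusion theorem [2]: if $\kappa'$ and $\kappa-\kappa'$ are positive semidefinite, then the space of $\kappa'$ is contained in that of $\kappa$. It gives $\Sigma(x,\cdot)^k\in\mathcal H$ for $0\le k<|V|$. By polynomial interpolation on $V$, the function $f_x=g(\Sigma(x,\cdot))$ belongs to $\mathcal H$.

Let $\Lambda$ be the additive group of integer-valued functions in $\mathcal H$. It is weakly closed, because weak convergence implies pointwise convergence. Its non-zero elements satisfy $\|f\|^2\ge\eta:=\beta^{-2}$.

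Call a non-zero $f\in\Lambda$ *reducible* if $f=f'+f''$ with $f',f''\in\Lambda$ and
$$\|f'\|^2\le\|f\|^2-\eta/2,\qquad \|f''\|^2\le\|f\|^2-\eta/2 .$$
Otherwise call it *irreducible*. By induction on $\lfloor2\|f\|^2/\eta\rfloor$, every element of $\Lambda$ is a finite sum of irreducible ones. Conjugates of irreducible functions are irreducible.

**Observation 1.** *Every sequence of distinct conjugates of an irreducible function converges weakly to zero.*

Otherwise a subsequence $f_n$ converges weakly to a non-zero $f^*\in\Lambda$, and we may assume that $f_n\ne f^*$ for all $n$. Then
$$\|f_n\|^2-\|f^*\|^2-\|f_n-f^*\|^2=2\langle f_n-f^*,f^*\rangle\longrightarrow0 .$$
Both $\|f^*\|^2$ and $\|f_n-f^*\|^2$ are at least $\eta$. So for large $n$ both are at most $\|f_n\|^2-\eta/2$, and $f_n$ is reducible. This contradiction proves the observation.

Since the functions are integer-valued, Observation 1 gives property (a) for every irreducible function.

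Write $f_x=f_1+\dots+f_n$ with the $f_i$ irreducible. Let $h$ be the sum of the terms whose $\Gamma_x$-orbits are infinite. Let $\Gamma'$ be the subgroup of $\Gamma_x$ that fixes each of the remaining terms. It has finite index in $\Gamma_x$. It fixes $f_x$, and hence also $h$.

Each term $f_i$ of $h$ has an infinite $\Gamma'$-orbit, along which $\langle\gamma f_i,h\rangle=\langle f_i,h\rangle$ is constant. By Observation 1 this constant is zero. Summing over the terms of $h$ gives $\|h\|^2=0$. Thus $f_x$ is the sum of the terms with finite orbits. Averaging this identity over the cosets of $\Gamma'$ in $\Gamma_x$ replaces each term by the average of its orbit, which gives the required decomposition.

For (b), let $f\in\Lambda$. Choose a finite combination $\sum_kc_k\kappa(\cdot,z_k)$ at distance less than $1/(2\beta)$ from $f$ in $\mathcal H$. Its values differ from those of $f$ by less than $1/2$, so
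$$f(y)=\Big\lfloor\tfrac12+\sum_kc_k\,\kappa(y,z_k)\Big\rfloor .$$
The right-hand side depends only on the finitely many values $\Sigma(y,z_k)\in V$. It is therefore a definable function $\chi(y,\bar z)$. □

### Proof of Lemma 2

We cut the rows of $F$ along algebraic closure, in the spirit of [6, 14], and then approximate the pieces definably.

*Atoms.* Work in a big kernel. For $a,b\in S$, write $a\sim b$ if each lies in the algebraic closure of the other. This is an equivalence relation. An *atom* is a non-zero restriction of a row of $F$ to one $\sim$-class, extended by zero.

**Observation 2.** *The closed span of the atoms is $W$.*

Each row is a finite sum of atoms, so it suffices to show that every atom lies in $W$. Fix $x$ and $a\in\operatorname{supp}F_x$. Put
$$Z=\operatorname{supp}F_x\cap\mathrm{acl}(a),\qquad Z'=\operatorname{supp}F_x\setminus Z .$$
Since $Z\subseteq\mathrm{acl}(a)$, all elements of $Z'$ have infinite $\Gamma_Z$-orbits.

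Neumann's lemma [9, Section 4.2] states that a finite set of points with infinite orbits can be moved off any given finite set by some group element. It yields $\gamma_1,\gamma_2,\ldots\in\Gamma_Z$ for which the sets $\gamma_nZ'$ are pairwise disjoint. Now
$$F_{\gamma_nx}=F_x|_Z+\gamma_n(F_x|_{Z'}),$$
and the second terms are orthogonal and have equal norms. The averages of these rows therefore converge to $F_x|_Z$, so $F_x|_Z\in W$.

The vector $F_x|_Z$ is the atom of $F_x$ at $a$, plus the atoms of $F_x$ at points $b\in Z$ with $a\notin\mathrm{acl}(b)$. For each such $b$, the set $\operatorname{supp}F_x\cap\mathrm{acl}(b)$ is a proper subset of $Z$. Induction on $|Z|$ proves the observation.

*Definable approximations.* Enumerate the pairs $(\alpha,d)$, where $\alpha(a,b)$ is a definable relation on $S$ and $d$ is a positive integer. To each pair associate the relation
$$\alpha(a,b)\ \wedge\ |\alpha(a,\cdot)|\le d\ \wedge\ |\alpha(\cdot,b)|\le d .$$
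Let $R_i$ be the reflexive symmetric closure of the union of the first $i$ of these relations. The $R_i$ are increasing and definable. In every $V$-kernel, each $R_i$-neighbourhood has size at most a constant $d_i$. In every big kernel, the union of the $R_i$ is $\sim$.

In any $V$-kernel and for $j\ge i$, let $\mathcal Z_{ij}$ be the set of non-zero vectors $z$ such that $\operatorname{supp}z$ is an $R_i$-clique and, for some $x$:

- $z$ is the restriction of $F_x$ to $\operatorname{supp}z$;
- no $R_j$-edge joins $\operatorname{supp}z$ to the rest of $\operatorname{supp}F_x$.

Let $U$ be the finite value set of $F$, including zero. A given $a\in S$ lies in the support of at most $|U|^{d_i}$ vectors that have entries in $U$ and an $R_i$-clique as support. Call these the *candidates* at $a$. Define
$$Q_{ij}=\sum_{z\in\mathcal Z_{ij}}z^Tz,$$
with vectors written as rows. This matrix is positive semidefinite and supported on $R_i$. It is definable, because a formula can list the $R_i$-neighbours of $a$ and test each candidate for membership in $\mathcal Z_{ij}$. Its absolute row sums, and hence its norm, are at most a positive integer $N_i$ that depends neither on $j$ nor on the kernel. Set
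$$P_{ikj}=I-(I-Q_{ij}/N_i)^k .$$
These matrices are symmetric and sparse, and $0\preceq P_{ikj}\preceq I$. Their entries are rational when $U$ is.

*The limits.* Return to a big kernel. The sets $\mathcal Z_{ij}$ decrease with $j$. We claim that their intersection is the set $\mathcal Z_i$ of atoms whose supports are $R_i$-cliques.

Such atoms clearly belong to every $\mathcal Z_{ij}$. Conversely, let $z$ belong to every $\mathcal Z_{ij}$. The conditions on the witness $x$ are formulas over the finite set $\operatorname{supp}z$, and they grow stronger with $j$. By saturation, one $x$ satisfies them all. Then $\operatorname{supp}z$ is the intersection of $\operatorname{supp}F_x$ with a single $\sim$-class, so $z$ is an atom.

There are finitely many candidates at each point. So as $j\to\infty$, each row of $Q_{ij}$ eventually equals the corresponding row of $Q_i=\sum_{z\in\mathcal Z_i}z^Tz$. The norms are bounded, so $Q_{ij}\to Q_i$ strongly, and
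$$\lim_{j\to\infty}P_{ikj}=I-(I-Q_i/N_i)^k .$$
By the spectral theorem, as $k\to\infty$ these operators converge strongly to the projection $\Pi_i$ onto $(\ker Q_i)^\perp$. The quadratic form of $Q_i$ is $w\mapsto\sum_{z\in\mathcal Z_i}\langle z,w\rangle^2$, so this subspace is the closed span of $\mathcal Z_i$.

Finally, the sets $\mathcal Z_i$ increase to the set of all atoms. By Observation 2, $\Pi_i\to\Pi$ strongly. □

### Proof of Proposition 1

(a) There are 6-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt5$, namely the non-bipartite Ramanujan graphs of [13] with $p=5$. For such a graph on $n$ vertices, $\Sigma=5I+\mathrm{Adj}$ is a $\{0,1,5\}$-kernel. Suppose that $\Sigma=AA^T$ and that the girth exceeds 3.

We first show that each column of $A$ has at most $m=m(s,U)$ non-zero entries. The sunflower lemma [7] says that any sufficiently long list of sets of size at most $s$ contains any prescribed number of sets whose pairwise intersections all equal one common core. Apply it to the supports of the rows that are non-zero in a given column. If there are too many such rows, the pigeonhole principle gives three members of a sunflower that agree on its core. The core contains the given column, so their pairwise inner products are positive. The three vertices then form a triangle, which is impossible.

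Choose an integer $R\ge1$ with $5m(0.9)^R<0.4$, and take the girth larger than $4mR+1$. Put $Y(x,y)=(-0.9)^{\mathrm{dist}(x,y)}$. Then
$$\operatorname{tr}(\Sigma Y)=n(5-6\cdot0.9)=-0.4\,n .$$

Now let $c$ be a column of $A$. Split its support into clusters by linking points at distance at most $R$. Each cluster lies in a ball of radius $mR$, and this ball is an isometrically embedded tree. On a tree, $Y$ is the covariance of a Gaussian autoregression, so it is positive semidefinite on each cluster. Entries of $Y$ between different clusters have absolute value at most $0.9^R$. Hence $c^TYc\ge-m(0.9)^R\|c\|^2$. Summing over the columns gives
$$\operatorname{tr}(\Sigma Y)\ge-m(0.9)^R\operatorname{tr}\Sigma>-0.4\,n,$$
a contradiction.

(b) We use the norm obstruction for the hypercube, as in [8]. The kernel is a tensor power of a positive definite $2\times2$ matrix, so it is positive semidefinite. Suppose that $K=AA^T$ approximates it with entrywise error less than $1/8$. Then $x$ and $y$ are adjacent exactly when $3/8<K(x,y)<5/8$.

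The entries of $K$ lie in a finite set depending only on $s$ and $U$. By interpolation, the adjacency matrix of the cube is a fixed polynomial applied entrywise to $K$. Each entrywise power of $K$ that occurs is positive semidefinite with bounded diagonal, so it has trace norm $O(2^d)$. The adjacency matrix therefore has trace norm $O(2^d)$. But its eigenvalues are the $2^d$ sums of $d$ signs, so its trace norm is $\Theta(2^d\sqrt d)$. This is a contradiction for large $d$. □
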